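# Incremental Consistent Query Answering under Attribute-Based Repairs: The Limits Set by Built-in Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lopatenko and Bertossi studied consistent query answering on a database that was consistent before its last $m$ updates. For denial constraints and attribute-based repairs, they obtained polynomial time for fixed $m$ when repairs take their values from a fixed finite set. We determine how far this restriction can be lifted when repairs minimize the number of changed values. The answer depends on two model-theoretic properties of the quantifier-free formulas over the built-in predicates.

Under explicit effectiveness assumptions we prove the following. Without the finite cover property, the problem is fixed parameter tractable in $m$ for all denial constraints and unions of conjunctive queries. With it, some constraints make a ground atomic query coW[1]-hard. Without the independence property, the problem is polynomial for each fixed $m$. With it, some constraints make it coNP-hard for a fixed $m$.

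For built-ins definable in linear arithmetic over $\mathbb Q$ or $\mathbb Z$, we prove the effectiveness assumptions and obtain a complete dichotomy. Its criterion is decidable over $\mathbb Q$ and undecidable over $\mathbb Z$. With order comparisons alone, the optimal exponent is $m+O(1)$ under the 3-uniform hyperclique hypothesis.

## 1 Introduction

A database that violates its integrity constraints (ICs) can still be queried meaningfully. One considers its *repairs*, the consistent instances closest to it, and keeps the answers on which they agree [1]. This is consistent query answering (CQA). Lopatenko and Bertossi [19] introduced an *incremental* version, in which the database was consistent before its last $m$ updates. Undoing the updates restores consistency, so the nearest consistent instances are close, and one may hope that CQA becomes easy.

They confirmed this for denial constraints and repairs that delete a minimum number of tuples. First-order queries then take polynomial time for fixed $m$, and ground atomic queries are fixed parameter tractable (FPT). For *A-repairs*, which change attribute values, their polynomial bound requires the new values to come from a bounded set that is independent of the database [19, Theorem 6]. Their lower bounds for A-repairs use either weights or general first-order ICs. They left a fuller classification open.

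**Example 1.** The constraint $\forall xyx'y'\,\neg(R(x,y)\wedge R(x',y')\wedge x<x'\wedge y'<y)$ holds in $\{R(1,10),R(2,20),R(3,30)\}$. An update replaces $20$ by $40$. One change now restores consistency, and it can be made in infinitely many ways. For instance, $40$ may become any number in $[10,30]$, or $30$ may become any number from $40$ on. The tuple $R(1,10)$ is in every repair. The useful values depend on the data, so the bounded-set result does not apply. □

We drop the bounded-set assumption and ask what survives. The obstacle turns out to be the ability of the built-in predicates to force a choice among many, but finitely many, alternatives.

**Example 2.** Suppose that two cells $x,y$ are being repaired subject to $x+y=100$ and $x,y\ge0$, while other tuples exclude individual values of $x$. Over $\mathbb Q$, finitely many exclusions never matter, because a generic solution avoids them. Over $\mathbb Z$ there are just $101$ solutions, and each exclusion can matter. □

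The second behaviour is an instance of Keisler's *finite cover property* [14]. In Section 3 we show, under effectiveness assumptions, that this property is the boundary of fixed parameter tractability. Under similar assumptions, Shelah's *independence property* [22] is the boundary of polynomial time for fixed $m$. The first boundary also has a meaning that needs no such assumptions. The number of tuples that $m$ changes can make uncertain is bounded in terms of $m$, for every set of denials, exactly when the finite cover property fails.

In Section 4 we classify all finite sets of built-ins definable in linear arithmetic over $\mathbb Q$ or $\mathbb Z$, and we find the optimal exponent for order comparisons. The table shows some consequences, with $n$ the input size. Its upper bounds hold for every set of denials and every union of conjunctive queries. Each lower bound holds for one fixed set of denials and a ground atomic query.

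| Built-ins, besides equality | Incremental CQA |
|---|---|
| $x+y=z$ and $x\ge0$, over $\mathbb Q$ | FPT |
| $x+y=z$, over $\mathbb Z$ | FPT |
| $x+y=z$ and $x\ge0$, over $\mathbb Z$ | polynomial for fixed $m$; coW[1]-hard |
| $x<y$, over $\mathbb Q$ or $\mathbb Z$ | time $f(m)\,n^{m+O(1)}$; no $O(n^{m-\varepsilon})$ for $m\ge2$ under the hyperclique hypothesis |
| divisibility, or substring | coNP-hard for $m=1$ |

Repairs that minimize the number of changed values appear in [9, 10], and least-squares repairs of integer data in [3]. For functional dependencies, the complexity of computing optimal repairs was studied in [16, 18], and the unary case was recently settled in [15]. Treewidth as a parameter for CQA is considered in [12]. To our knowledge, no earlier work classifies attribute-based CQA by its built-ins with the number of updates as parameter.

Stability and the independence property have been used in database theory to study expressive power [2]. Our FPT algorithm uses the ladder algorithm of Fabiański, Pilipczuk, Siebertz and Toruńczyk [8], who designed it for graph problems and noted its connection with the finite cover property. Our reductions activate constraints through a switch relation, an idea taken from [19].

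All bounds concern data complexity. We refer to [7] for parameterized complexity. Proofs are in the appendix.

## 2 Preliminaries

A *built-in structure* $\mathcal B$ consists of an infinite domain $\mathcal U$, encoded by strings, and finitely many polynomial time predicates on it, including equality. We assume that $N$ distinct values can be listed in time polynomial in $N$. When they serve as identifiers, we call them $0,1,2,\dots$

A *denial* is a sentence $\forall\bar x\,\neg(A_1\wedge\dots\wedge A_r\wedge\gamma)$. Here the $A_i$ are database atoms that contain all the variables, and $\gamma$ is a conjunction of built-in atoms and negated built-in atoms. Constants are allowed. We omit the quantifiers, and we let $\gamma$ be any quantifier-free built-in formula, since this abbreviates finitely many denials.

Queries are Boolean. A *UCQ* is a union of conjunctive queries with built-ins, that is, the negation of a finite set of denials. In first-order queries, the quantifiers range over the active domain.

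**Definition 1.** A *cell* of an instance $E$ is a tuple of $E$ together with one of its attributes. A *modification* gives new values from $\mathcal U$ to some cells, and its *cost* is the number of these cells. It is *optimal* if the result satisfies the ICs and its cost is minimum subject to this. The *A-repairs* of $E$ are the results of optimal modifications.

For a finite set $IC$ of denials and a query $Q$, the problem $\mathit{ICQA}(IC,Q)$ has as input an instance $D\models IC$ and a sequence $U$ of $m$ single-cell changes. It asks whether $Q$ is true in all A-repairs of the updated instance $U(D)$. The parameter is $m$, and $n$ is the length of the input. □

Restoring each tuple of $U(D)$ to a tuple of $D$ from which it descends gives a subset of $D$, which is consistent. Hence optimal modifications cost at most $m$.

**Definition 2.** A *$(k,e)$-set* is a subset of $\mathcal U^k$ given by a Boolean combination of at most $e$ built-in atoms, whose arguments are unknowns $x_1,\dots,x_k$ or elements of $\mathcal U$.

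(a) $\mathcal B$ has *bounded covers* if there is a function $h$ such that every finite cover of $\mathcal U^k$ by $(k,e)$-sets has a subcover with at most $h(k,e)$ members.

(b) Sets $X_1,\dots,X_N$ are *independent* if each of the $2^N$ membership patterns is realized by some point. $\mathcal B$ has *bounded independence* if, for all $k$ and $e$, independent families of $(k,e)$-sets have bounded size. □

These conditions say that no quantifier-free formula has the finite cover property, respectively the independence property. A point is *private* to a member of a cover if it lies in no other member. Since the encoding of values is arbitrary, statements about running time need effective versions of these notions.

**Definition 3.** (a) $\mathcal B$ is *solvable* if an algorithm solves any conjunction of $s$ built-in literals in $k$ unknowns, or reports that it has no solution, in time $(s+2)^{g(k)}L^{O(1)}$. Here $g$ is computable and $L\ge2$ bounds the length of the constants.

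(b) Covers are *computably bounded* if $h$ can be chosen computable.

(c) $\mathcal B$ has *constructible covers* if, for some fixed $k$ and $e$, one can compute in time polynomial in $N$ a cover $X_1,\dots,X_M$ of $\mathcal U^k$ by $(k,e)$-sets in which $X_1,\dots,X_N$ have private points.

(d) $\mathcal B$ has *constructible independence* if, for some fixed $k$ and $e$, one can compute $N$ independent $(k,e)$-sets in time polynomial in $N$. □

## 3 Incremental Complexity of CQA under the A-Repair Semantics

### 3.1 Upper bounds

A *ladder* of length $N$ consists of points $a_1,\dots,a_N$ and sets $Y_1,\dots,Y_N$ such that $a_i\in Y_j$ iff $i\le j$. The following observation is standard [22].

**Lemma 1.** Given a ladder of $(k,e)$-sets, put $Y_0=\emptyset$. The sets $Y_i\setminus Y_{i-1}$, for $1\le i\le N$, and the set $\mathcal U^k\setminus Y_N$ form a cover by $(k,2e)$-sets in which $a_i$ is private to $Y_i\setminus Y_{i-1}$. □

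An independent family contains a ladder of the same length. So bounded covers imply bounded independence. Lemma 1 also bounds the number of rounds of the ladder algorithm [8], which gives the next lemma.

**Lemma 2.** Let $\mathcal B$ be solvable with computably bounded covers. There is an FPT algorithm, with parameter $k+e$, that decides whether a list of $(k,e)$-sets covers $\mathcal U^k$. If it does, the algorithm returns a subcover whose size is bounded by a computable function of $k$ and $e$. □

Let $C$ be a set of $k$ cells of $U(D)$, regarded as unknowns. A denial, together with a choice of tuples for its database atoms, determines a *violation set*: the vectors of values for $C$ under which these tuples violate the denial. It is a $(k,e)$-set, with $e$ depending only on $IC$.

We call $C$ *sufficient* if the violation sets do not cover $\mathcal U^k$. The sufficient sets of minimum size are exactly the sets of cells changed by optimal modifications.

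Build a tree with root $\emptyset$ as follows. At an insufficient node $C$ with $|C|<m$, choose a subcover of its violation sets. Create a child $C\cup\{c\}$ for each cell $c\notin C$ of the tuples involved in that subcover.

**Lemma 3.** However the subcovers are chosen, every sufficient set of minimum size is a node of this tree. □

From Lemmas 2 and 3 we obtain

**Theorem 1.** If $\mathcal B$ is solvable and has computably bounded covers, then $\mathit{ICQA}(IC,Q)$ is FPT for every finite set $IC$ of denials and every UCQ $Q$. □

A weaker assumption suffices to extend the polynomial bound of [19] to infinite domains.

**Theorem 2.** If $\mathcal B$ is solvable and has bounded independence, then $\mathit{ICQA}(IC,Q)$ is in PTIME for every fixed $m$, every finite set $IC$ of denials and every first-order $Q$. □

### 3.2 Lower bounds

One construction underlies all our lower bounds. It makes a repair guess $k$ values at a cost of exactly $k$, whatever these values are. It needs neither weights nor attributes that are protected from change.

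Let $\Phi$ be a set of denials over a ternary relation $S$ and some other relations, called *tables*. Assume that the third argument of each $S$-atom is a variable that occurs only once in its denial. For an instance $T$ of the tables, a vector $\bar a\in\mathcal U^k$ is a *solution* if
$$T\cup\{S(i,a_i,0):1\le i\le k\}\models\Phi.$$

To obtain $IC_\Phi$, add an atom $\mathit{On}(j,u,u)$, with new variables $j$ and $u$, to the body of each denial of $\Phi$. Then include the denial
$$\neg(\mathit{On}(j,u,u)\wedge S(i,x,x)).$$
The instance
$$D=T\cup\{S(i,0,0),\ \mathit{On}(i,0,1):1\le i\le k\}$$
satisfies $IC_\Phi$. The update $U$ changes the last value of each $\mathit{On}$-tuple to $0$, so $m=k$.

**Lemma 4** (the switch construction). The optimal modifications of $U(D)$ are of two kinds:

1. One of the last two cells of each $\mathit{On}$-tuple is changed, and nothing else.
2. One of the last two cells of each $S$-tuple is changed, and nothing else, and the resulting second components form a solution.

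Every solution arises in the second way. The query $S(1,0,0)$ is consistently true iff there is no solution. □

For each $e$, a fixed set $\Phi_e$ lets us store any list of $(k,e)$-sets, for any $k$. The *shape* $\sigma(\bar x;\bar y)$ of a defining formula is obtained by replacing each occurrence of an unknown by a new variable in $\bar x$, and each occurrence of a constant by a new variable in $\bar y$. Up to renaming and propositional equivalence there are finitely many shapes. For each of them, $\Phi_e$ has a table $T_\sigma$ and the denial
$$\neg\big(T_\sigma(i_1,\dots,i_p,\bar y)\wedge S(i_1,x_1,z_1)\wedge\dots\wedge S(i_p,x_p,z_p)\wedge\sigma(\bar x;\bar y)\big).$$
Each listed set is stored as one tuple, which holds the indices of its unknowns and its constants. The solutions are the points outside all listed sets.

**Theorem 3.** (a) If $\mathcal B$ has constructible covers, then $\mathit{ICQA}(IC,Q)$ is coW[1]-hard for some $IC$ and some ground atomic $Q$. Under the exponential time hypothesis, this problem has no $f(m)\,n^{o(m)}$ algorithm.

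(b) If $\mathcal B$ has constructible independence, witnessed in dimension $k$, then for some $IC$ and some ground atomic $Q$ the problem is coNP-hard with $m=k$. □

The sets of multiples of the first $N$ primes are independent. So are the sets of binary strings containing $10^i1$, for $1\le i\le N$. Both families have dimension one, which gives

**Corollary 1.** With divisibility on $\mathbb N$, or the substring predicate on binary strings, incremental CQA after a single change is coNP-hard for some fixed denials and a ground atomic query. □

One motivation for cardinality-based repairs in [19] is that a few faulty tuples should not cast doubt on a large part of the database. For A-repairs we can say exactly when this holds. Call a tuple of $U(D)$ *uncertain* if some A-repair lacks it.

**Theorem 4.** Let $\mathcal B$ be any built-in structure. If it has bounded covers, then for each $IC$ the number of uncertain tuples is bounded by a function of $m$. Otherwise, this number is unbounded for some fixed $IC$ and some fixed $m$. □

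Finally, Theorem 1 does not extend to queries with negated database atoms, unless FPT = W[1].

**Proposition 1.** Over every $\mathcal B$, there is a set of denials without built-ins for which incremental CQA is coW[1]-hard for the query $\exists ixz\,(S(i,x,z)\wedge\neg\mathit{Vertex}(x))$. □

## 4 Incremental Complexity of CQA: Numerical Domains

### 4.1 Order comparisons

The *3-uniform hyperclique hypothesis* [17] states that, for each $\ell>3$, deciding whether a 3-uniform hypergraph on $N$ vertices has a clique of size $\ell$ requires time $N^{\ell-o(1)}$ on a word RAM.

**Theorem 5.** Let $\mathcal B$ be $(\mathbb Q;=,<)$ or $(\mathbb Z;=,<)$.

(a) For every $IC$ and every first-order $Q$, $\mathit{ICQA}(IC,Q)$ can be decided in time $f(m)\,n^{m+c}$, where $c$ depends only on $IC$ and $Q$.

(b) Under the 3-uniform hyperclique hypothesis, there are $IC$ and a ground atomic $Q$ for which no $O(n^{m-\varepsilon})$ algorithm exists, for any fixed $m\ge2$ and $\varepsilon>0$. □

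Thus the exponent $m$, which [19] removes for ground queries under tuple deletions, is unavoidable here under this hypothesis.

### 4.2 Linear arithmetic

Call $\mathcal B$ *linear* in either of two cases:

- Its domain is $\mathbb Q$, and its predicates are Boolean combinations of linear inequalities with rational coefficients.
- Its domain is $\mathbb Z$, and its predicates are definable in Presburger arithmetic. Equivalently, they are Boolean combinations of linear inequalities and congruences.

Numbers are written in binary.

**Proposition 2.** Every linear structure is solvable and has bounded independence. Hence Theorem 2 applies to it. □

A relation $R(\bar x;\bar y)$ of linear arithmetic is *split* if it is a Boolean combination of linear equations and *one-sided* conditions. These are conditions of linear arithmetic on $\bar x$ alone or on $\bar y$ alone. The next lemma is in the spirit of results on stable reducts of ordered groups, such as [5]. We need an effective form of it.

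**Lemma 5.** Given a relation $R(\bar x;\bar y)$ of linear arithmetic over $\mathbb Q$ or $\mathbb Z$, one can compute one of the following:

- a split description of $R$;
- an algorithm that produces, in time polynomial in $N$, a ladder of length $N$ whose sets have the form $\{\bar x:R(\bar x;\bar b)\}$. □

Call a subset of $\mathbb Q^k$ *irreducible* if, whenever finitely many hyperplanes cover it, one of them contains it. Nonempty convex sets are irreducible, and so are affine images of $\mathbb N^a\times\mathbb Z^b$.

**Lemma 6.** Let $K\subseteq\mathbb Q^k$, and let $\mathcal E$ be a class of linear equations. Suppose that every nonempty set obtained from $K$ by imposing zero or more equations from $\mathcal E$ is irreducible. Consider a finite cover of $K$ by sets that agree on $K$ with Boolean combinations of at most $t$ equations from $\mathcal E$. Then it has a subcover of size at most $1+t+\dots+t^k$. □

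Over $\mathbb Q$ these lemmas give a criterion that can be checked one predicate at a time.

**Theorem 6.** Let $\mathcal B$ be linear over $\mathbb Q$. If every predicate is split for every division of its arguments into two groups, then $\mathcal B$ has computably bounded covers. Otherwise it has constructible covers. It is decidable which case holds. □

**Example 3.** Linear equations and unary predicates are split. So over $\mathbb Q$, functional dependencies, linear equations among attributes and comparisons with fixed constants can be combined freely, and Theorem 1 applies. The predicates $x<y$ and $z=\max(x,y)$ both produce ladders, so Theorem 3(a) applies to them. □

Over $\mathbb Z$, splitness is no longer sufficient.

**Example 4.** The structure $(\mathbb Z;=,+)$ has computably bounded covers by Lemma 6, since equations define cosets of subgroups. Now add the unary predicate $x\ge0$. The sets $x=i$, for $0\le i<N$, together with
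$$\neg(x\ge0\wedge y\ge0\wedge x+y=N-1),$$
cover $\mathbb Z^2$. The point $(i,N-1-i)$ is private to the set $x=i$. So the enlarged structure has constructible covers, although all its predicates are split. □

A dichotomy nevertheless holds. The difficulty is to pass from the mere existence of large covers to covers of polynomial size for every $N$.

**Theorem 7.** Every linear structure over $\mathbb Z$ has either computably bounded covers or constructible covers. □

Combining Theorems 1, 3, 6 and 7 with Proposition 2, we obtain

**Corollary 2.** Let $\mathcal B$ be linear over $\mathbb Q$ or $\mathbb Z$. If it has bounded covers, then incremental CQA is FPT for all denials and all UCQs. Otherwise, it is coW[1]-hard for some fixed denials and a ground atomic query. □

Over $\mathbb Z$ there can be no effective criterion like that of Theorem 6.

**Theorem 8.** It is undecidable whether a linear structure over $\mathbb Z$, given by Presburger formulas, has bounded covers. □

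## 5 Conclusions

The bounded-set assumption of [19] can be replaced by conditions on the built-in predicates. Under the effectiveness assumptions of Definition 3, bounded independence marks the limit of polynomial time for a fixed number of changes. Bounded covers mark the limit of fixed parameter tractability for UCQs. For linear arithmetic, we have proved the required effectiveness in every case.

Our classification is by built-in structure. Over a hard structure, particular sets of denials can still be easy, and we have not classified them. We have also counted changes without weighing their magnitude. The corresponding questions for polynomial arithmetic and for least-squares repairs remain open.

## Appendix: Proofs

**Proof of Lemma 1:** A point of $Y_N$ lies in $Y_i\setminus Y_{i-1}$ for the least $i$ such that it belongs to $Y_i$. So the sets form a cover. The point $a_i$ lies in $Y_N$, and it lies in $Y_j\setminus Y_{j-1}$ exactly when $j=i$. □

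**Proof of Lemma 2:** Put $h_0=h(k,e)$. Round $i$ has two steps.

1. Find a point $a_i$ outside all the sets selected in earlier rounds. If there is none, return those sets as a subcover.
2. Select at most $h_0$ sets from the list whose union $Y_i$ contains $a_1,\dots,a_i$. If this is impossible, report that the list is not a cover.

The report is correct, because a cover would have a subcover of size at most $h_0$.

The completed rounds produce a ladder of $(k,h_0e)$-sets. By Lemma 1 there are at most $h(k,2h_0e)$ of them. This bounds the size of the returned subcover.

Step 1 involves a bounded number of atoms, all with constants from the input. We try their truth assignments and call the solver on each. For step 2, we group the listed sets by their intersections with $\{a_1,\dots,a_i\}$ and search through the at most $2^i$ groups. Both steps take FPT time. □

**Proof of Lemma 3:** Let $C^*$ be the set of cells changed by an optimal modification, and let $C\subsetneq C^*$ be a node. Then $C$ is insufficient and $|C|<m$.

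The values that the modification gives to $C$ lie in some violation set of the chosen subcover. This violation is absent from the repair. So the modification also changes a cell outside $C$ in one of the tuples involved. Hence some child of $C$ is contained in $C^*$. Starting at the root, we reach $C^*$. □

**Proof of Theorem 1:** Each node has polynomially many violation sets. Choose the subcovers by Lemma 2. The tree has depth at most $m$, and its degree is bounded by a computable function of $m$. So it can be built in FPT time. By Lemma 3, its smallest sufficient nodes are all the sufficient sets of minimum size.

Every consistent assignment to such a node is an optimal modification. The negation of $Q$ is a set of denials. Therefore $Q$ fails in some repair iff one of these nodes is also sufficient for $IC\cup\{\neg Q\}$. We test this by Lemma 2. □

**Proof of Theorem 2:** Consider each set $C$ of $k\le m$ cells. List all built-in atoms whose arguments are the $k$ unknowns or values occurring in $U(D)$, $IC$ or $Q$. There are polynomially many.

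Let $\delta$ bound the size of independent families of $(k,1)$-sets. By the Sauer–Shelah lemma [21], the points of $\mathcal U^k$ realize at most $(s+1)^\delta$ truth assignments to any $s$ of the atoms. Add the atoms one at a time, using the solver to discard unrealizable assignments. In polynomial time we obtain one point for each realizable assignment.

Two points with the same assignment give modifications of equal cost. The resulting instances are isomorphic, by a map that preserves the built-ins and the constants of $IC$ and $Q$. So they agree on $IC$ and on $Q$. It suffices to evaluate $Q$ on the cheapest consistent instances obtained in this way. □

**Proof of Lemma 4:** Consider a modification with a consistent result. Suppose that no $\mathit{On}$-tuple in the result has equal second and third entries. Then one of the last two cells was changed in each of the $k$ $\mathit{On}$-tuples. Otherwise, the additional denial forces such a change in each of the $k$ $S$-tuples.

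In both cases the cost is at least $k$, and cost $k$ leaves no room for other changes. Modifications of the first kind are consistent, so the optimum is $k$. In the second case the tables and identifiers are untouched and $\Phi$ must hold. Hence the second components form a solution.

Conversely, let $\bar a$ be a solution. Replace $S(i,0,0)$ by $S(i,a_i,0)$ if $a_i\ne0$, and by $S(i,0,1)$ if $a_i=0$. This costs $k$ and gives a consistent instance.

Finally, $S(1,0,0)$ belongs to every repair of the first kind and to no repair of the second kind. □

**Proof of Theorem 3:** (a) Let $G$ be a graph on $\{1,\dots,N\}$, and let $2\le\kappa\le N$. Construct a cover $X_1,\dots,X_M$ of $\mathcal U^r$ by $(r,e)$-sets in which the first $N$ members have private points. Here $r$ and $e$ are fixed.

Use $\kappa$ blocks $\bar x^1,\dots,\bar x^\kappa$ of $r$ unknowns. List the sets
$$\bar x^i\in X_u\ \wedge\ \bar x^j\in X_v$$
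for all $i<j$ and all $u,v\le M$ such that $\{u,v\}$ is not an edge of $G$. This includes the case $u=v$.

A $\kappa$-clique gives a point outside all listed sets, by taking private points for its vertices. Conversely, given such a point, choose for each block a member of the cover that contains it. The chosen indices are pairwise adjacent.

Lemma 4 with $\Phi_{2e}$ now reduces Clique to the complement of incremental CQA, with $m=r\kappa$ and $n=N^{O(1)}$. Clique is W[1]-hard [7]. Under the exponential time hypothesis it has no $f(\kappa)N^{o(\kappa)}$ algorithm [4].

(b) Given a 3CNF formula with $N$ variables, construct independent $(k,e)$-sets $X_1,\dots,X_N$. Read membership in $X_i$ as the value of variable $i$. For each clause, list the $(k,3e)$-set of points that falsify it. By independence, some point avoids all listed sets iff the formula is satisfiable. Apply Lemma 4 with $\Phi_{3e}$. □

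**Proof of Theorem 4:** If covers are bounded, choose bounded subcovers in Lemma 3. The number of nodes is then bounded in terms of $m$. Every uncertain tuple has a cell in one of the nodes.

Otherwise, for some $k$ and $e$, there are arbitrarily large covers by $(k,e)$-sets in which every member has a private point. Store such a cover, with at least two members, using $\Phi_e$. Every member then mentions an unknown. Apply the switch construction with $k+1$ $\mathit{On}$-tuples, so that $m=k+1$.

Disabling all the $\mathit{On}$-tuples costs $k+1$. Leaving one enabled requires $k$ changes to the $S$-tuples. It also requires at least one further change, because there is no solution. So the optimum is $k+1$.

Let $X$ be any member of the cover. Write a private point of $X$ into the $S$-tuples at cost $k$, as in Lemma 4. Then change the first index in the table tuple of $X$ to $0$, which identifies no $S$-tuple. The result is consistent and has cost $k+1$. Thus every table tuple is uncertain. □

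**Proof of Proposition 1:** Given a graph on $\{1,\dots,N\}$ and $k\ge2$, store its vertices in the table $\mathit{Vertex}$. Store $\mathit{NonEdge}(i,j,u,v)$ for all $i<j\le k$ and all equal or nonadjacent vertices $u,v$. Let $\Phi$ consist of
$$\neg(\mathit{NonEdge}(i,j,u,v)\wedge S(i,u,z)\wedge S(j,v,z')).$$
In Lemma 4, repairs of the first kind satisfy the query, because $0$ is not a vertex. A repair of the second kind falsifies it iff all entries of its solution are vertices. Such a solution exists iff the graph has a $k$-clique. □

**Proof of Theorem 5:** (a) Let $W$ contain the values in $U(D)$, $IC$ and $Q$. Add $m$ values from each gap between consecutive values, and from each of the two unbounded gaps. If a gap has fewer than $m$ elements, add all of them. Then $|W|=O(mn)$. Every modification of cost at most $m$ is order-isomorphic, over the original values, to one that uses $W$.

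Starting from $U(D)$, find a violation. Branch on a not yet changed cell of the tuples involved, and on a new value for it in $W$. Continue to depth $m$. An optimal modification must change a further cell of each violation met along the way. So every optimal modification with values in $W$ is reached.

The tree has $O(mn)^m$ nodes. Evaluate $Q$ at its cheapest consistent nodes.

(b) Given a 3-uniform hypergraph on $N$ vertices, number the ordered triples of vertices from $0$ to $N^3-1$. We use three tables:

- $\mathit{Range}$ contains $(0,N^3)$.
- $\mathit{Code}$ contains $(c,c+1,p,v)$ whenever $v$ is entry $p\in\{1,2,3\}$ of triple number $c$.
- $\mathit{Bad}$ contains $(i_j,p_j,v_j)_{j=1,2,3}$ whenever the three positions $(i_j,p_j)\in\{1,\dots,m\}\times\{1,2,3\}$ are distinct and $\{v_1,v_2,v_3\}$ is not a hyperedge.

Let $\Phi$ consist of
$$\neg\big(\mathit{Range}(l,u)\wedge S(i,x,z)\wedge\neg(l\le x<u)\big)$$
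and
$$\neg\Big(\mathit{Bad}\big((i_j,p_j,v_j)_{j=1,2,3}\big)\wedge\bigwedge_{j=1}^3\big[S(i_j,x_j,z_j)\wedge\mathit{Code}(l_j,u_j,p_j,v_j)\wedge l_j\le x_j<u_j\big]\Big).$$

The first denial makes each of the $m$ unknowns select a triple, namely the one numbered by its integer part. The second says that any three of the $3m$ selected vertices form a hyperedge. So a solution exists iff there is a clique of size $3m$.

For fixed $m$, Lemma 4 gives an input of length $O(N^3\log N)$, constructible in time $N^{3+o(1)}$. We may assume that $\varepsilon<1$. An $O(n^{m-\varepsilon})$ algorithm would then decide the clique problem in time $N^{3m-3\varepsilon+o(1)}$. □

**Proof of Proposition 2:** The truth values of $s$ atoms in $k$ unknowns depend only on the signs of $O(s)$ affine functions and, over $\mathbb Z$, on the residues of the unknowns modulo a fixed number $\mu$. There are $(s+2)^{O(k)}$ realizable combinations of signs and residues. For fixed $k$ this is polynomial in $s$, so independence is bounded.

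These combinations can be enumerated, with witnesses, by adding one function at a time. Over $\mathbb Q$ we use linear programming. Over $\mathbb Z$ we use integer programming in $k$ variables, which takes $k^{O(k)}$ times a polynomial in the input length [13]. □

**Proof of Lemma 5:** *A geometric step.* Let $V$ be a rational affine subspace of the $(\bar x,\bar y)$-space, with direction space $V_0$. Let $\ell_1,\dots,\ell_t$ be affine functions that are nonconstant on $V$. Their zero sets in $V$ are *walls*. The nonempty sets with a fixed vector of nonzero signs are *chambers*. Call $\ell_i$ one-sided if it agrees on $V$ with an affine function of $\bar x$ alone or of $\bar y$ alone.

Let $\chi$ assign $0$ or $1$ to each chamber. We claim that one of the following holds.

(i) $\chi$ depends only on the signs of the one-sided $\ell_i$.

(ii) There are $\bar p\in V$ and vectors $(\bar u,0),(0,\bar v)\in V_0$ with the following property. For distinct $\alpha,\beta\in[0,1]$, the point $\bar p+(\alpha\bar u,\beta\bar v)$ lies in a chamber, and $\chi$ is $1$ there iff $\alpha<\beta$.

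Condition (i) can be tested by listing the chambers. Suppose that it fails. Take two chambers with different values of $\chi$ and the same one-sided signs. Join them by a generic segment, which meets one wall at a time and meets no wall of a one-sided function.

The value of $\chi$ changes at some crossing point $\bar p$. This point lies on a single wall $\ell=0$, and $\ell$ is not one-sided. Choose the sign of $\ell$ so that $\chi=1$ on its positive side near $\bar p$.

The linear part of $\ell$ is nonzero on some $(0,\bar v)\in V_0$, since otherwise $\ell$ would depend on $\bar x$ alone on $V$. Likewise it is nonzero on some $(\bar u,0)\in V_0$. Scale these vectors so that
$$\ell(\bar p+(\alpha\bar u,\beta\bar v))=\delta(\beta-\alpha),$$
with $\delta>0$ so small that no other wall is met. This gives (ii), effectively.

*Over $\mathbb Q$.* We describe $R\cap V$ by induction on $\dim V$, starting with the whole space. Take the functions in the definition of $R$ that are nonconstant on $V$, and let $\chi$ be the truth value of $R$ on their chambers. The walls have smaller dimension and are treated recursively.

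In case (i), $R$ is given off the walls by one-sided conditions. Lying in $V$ and off the walls is a Boolean combination of equations, so we obtain a split description.

In case (ii), use $\alpha=(2i-1)/2N$ and $\beta=j/N$, for $1\le i,j\le N$. The $\bar x$-part of the resulting point depends only on $i$, and its $\bar y$-part only on $j$. The relation $R$ holds there iff $i\le j$. This is a ladder.

*Over $\mathbb Z$.* Let $\mu$ be a common modulus for the congruences in $R$. We treat nonempty sets $\Lambda$ obtained by fixing all residues modulo $\mu$ and imposing linear equations. Such a set has a split description. It is a coset $\bar p_0+\Lambda_0$, and we use induction on the rank of $\Lambda_0$.

Let $\ell_i$ be the integer affine functions in the inequalities of $R$ that are nonconstant on $\Lambda$. Let $\lambda_i$ be their linear parts, and choose an integer $B\ge\max_i|\ell_i(\bar p_0)|$. The points $\bar p_0+\bar z$ with $|\lambda_i(\bar z)|\le B$ for some $i$ form finitely many sets of smaller rank. These are treated recursively, and excluding them takes finitely many disequations.

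At every other point, $\ell_i(\bar p_0+\bar z)$ has the sign of $\lambda_i(\bar z)$. So $R$ is given there by a function $\chi$ on the chambers of the $\lambda_i$ in the rational span of $\Lambda_0$. Case (i) gives a split description as before.

In case (ii) the chambers are cones. We may therefore scale $\bar p$, $(\bar u,0)$ and $(0,\bar v)$ by a common positive integer so that they lie in $(B+1)\Lambda_0$. At
$$\bar z_{ij}=2N\bar p+\big((2i-1)\bar u,\ 2j\bar v\big),\qquad 1\le i,j\le N,$$
each of the linear parts takes a nonzero multiple of $B+1$ as its value. Hence $R$ holds at $\bar p_0+\bar z_{ij}$ iff $i\le j$, which is again a ladder. □

**Proof of Lemma 6:** Let $K'$ be a nonempty set obtained from $K$ by imposing equations from $\mathcal E$. Let $j$ be the dimension of its affine hull. We show by induction on $j$ that $1+t+\dots+t^j$ members of the cover suffice for $K'$.

Consider the finitely many equations used by the cover. By irreducibility, some point of $K'$ satisfies only those that hold throughout $K'$. Choose a member $X$ that contains this point.

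A point of $K'\setminus X$ must satisfy one of the equations of $X$ that do not hold throughout $K'$. So $K'\setminus X$ lies in at most $t$ sets of the same form as $K'$ and of smaller dimension. For $j=0$ it is empty. □

**Proof of Theorem 6:** Apply Lemma 5 to every predicate and every division of its arguments. If it ever returns ladders, then Lemma 1 gives constructible covers.

Now suppose that all these relations are split, and fix $k$ and $e$. The $(k,e)$-sets are instances of finitely many formulas, with variables $\bar y$ in place of the constants. An additional variable in $\bar y$ can select among these formulas. We can thus compute one formula $\theta(\bar x;\bar y)$ whose instances are exactly the $(k,e)$-sets, and which is a Boolean combination of one-sided conditions and equations
$$f_l(\bar x)=g_l(\bar y),\qquad 1\le l\le t. \tag{1}$$

The signs of the affine functions in the conditions on $\bar x$ divide $\mathbb Q^k$ into finitely many convex pieces. On each piece, an instance of $\theta$ is a Boolean combination of $t$ equations. Imposing equations preserves convexity, so Lemma 6 applies to each piece. This gives a computable $h(k,e)$.

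The two outcomes exclude each other. So the applications of Lemma 5 decide which one holds. □

**Proof of Theorem 7:** If Lemma 5 returns ladders for some predicate, we are done by Lemma 1. Otherwise, fix $k$ and $e$ and obtain $\theta$ as in the preceding proof, with integer coefficients in (1) and $t\ge1$. We will decide between two cases. In the first we compute $h(k,e)$, and in the second we obtain constructible covers. This proves the theorem.

We use three standard facts about Presburger arithmetic.

- It is decidable and has effective quantifier elimination.
- Every definable set is, effectively, a finite union of images of integer affine maps with domains $\mathbb N^d$ [11].
- If a fixed formula $\varphi(\bar u,\bar v)$ has a solution $\bar v$ for a given $\bar u$, then it has one of maximum norm $O(\|\bar u\|+1)$. Indeed, the least norm of a solution is a definable, and hence piecewise affine, function of $\bar u$.

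*Slices and traces.* Cover $\mathbb Z^k$ by the images of finitely many affine maps $\pi:\mathbb N^d\to\mathbb Z^k$, such that the conditions of $\theta$ on $\bar x$ alone are constant on each image. Adding unused coordinates, we use the same $d$ for all of them. For a given $\pi$, write $F_l=f_l\circ\pi$.

A *slice* is a triple $s=(\pi,L,\bar w)$, with $L\subseteq\{1,\dots,t\}$ and $\bar w\in\mathbb Z^L$. Its *points* are the $\bar z\in\mathbb N^d$ with $F_l(\bar z)=w_l$ for all $l\in L$.

Its *trace* $\mathrm{tr}(s)$ is the set of $\bar b$ that make $\theta$ true under the following evaluation. The conditions on $\bar x$ take their values on the image of $\pi$. Equation $l$ is declared true iff $l\in L$ and $w_l=g_l(\bar b)$. Thus, for every point $\bar z$ of $s$,
$$F_l(\bar z)\ne g_l(\bar b)\text{ for all }l\notin L\quad\Longrightarrow\quad\big(\theta(\pi(\bar z);\bar b)\iff\bar b\in\mathrm{tr}(s)\big). \tag{2}$$

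*Wide slices.* A set $J$ of coordinates is *free* for $(\pi,L)$ if there is an integer vector $\bar v$, supported in $J$, on which the linear part of $F_l$ vanishes exactly for $l\in L$. Fix such a vector for each of the finitely many free triples $(\pi,L,J)$. Let $c_0\ge1$ bound the norms of these vectors.

A slice is *$N$-wide* if it has a point $\bar z$ for which $\{j:z_j\ge N\}$ is free. This is a Presburger condition on $\bar w$ and $N$, and it becomes stronger as $N$ grows. The slice is *wide* if it is $N$-wide for every $N$. We make two observations.

(A) An $N$-wide slice contains the points $\bar z+i\bar v$ for $0\le i\le N/c_0$. Each $F_l$ with $l\notin L$ takes different values for different $i$. In particular, a wide slice has a point that avoids any given finite set of equations of the form $F_l=\text{constant}$ with $l\notin L$.

(B) If $J$ is not free, then some $F_l$ with $l\notin L$ is a fixed affine function of the $F_{l'}$ with $l'\in L$ and of the coordinates outside $J$. To see this, consider the rational vectors supported in $J$ on which the linear parts indexed by $L$ vanish. This vector space is covered by the kernels of the remaining linear parts, so it lies in one of them.

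Call a slice *$N$-bad* if it is $N$-wide and no wide slice, for any $\pi$, has the same trace. This too is a Presburger condition. So we can decide which of the following cases holds.

*Case 1: for some $N_0\ge1$ there is no $N_0$-bad slice.* We can compute such an $N_0$. Take a finite cover of $\mathbb Z^k$ by instances of $\theta$. We bound the number of members needed for the image of a slice $s$, by downward induction on $|L|$.

Suppose that $s$ is $N_0$-wide, and choose a wide slice $s'$ with the same trace. By (A), some point of $s'$ satisfies the premise of (2) for all parameters $\bar b$ in the cover. Some member contains the image of this point. Its parameter $\bar b$ lies in $\mathrm{tr}(s')=\mathrm{tr}(s)$. By (2), that member covers the image of $s$, except for at most $t$ slices with larger $L$.

Suppose that $s$ is not $N_0$-wide. Group its points by the set $J=\{j:z_j\ge N_0\}$ and by their coordinates outside $J$. There are at most $(N_0+1)^d$ groups. By (B), each group lies in a slice with larger $L$.

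The recursion has depth at most $t$. Starting from the slices with $L=\emptyset$, we obtain a computable bound $h(k,e)$.

*Case 2: for every $N$ there is an $N$-bad slice.* By the third fact about Presburger arithmetic, there is a constant $c\ge1$ with these properties:

- For every $N$, some $N$-bad slice has $\|\bar w\|\le c(N+1)$.
- Every $c(\|\bar w\|+1)$-wide slice is wide.
- If two slices have different traces, and their vectors $\bar w$ have norm at most $T$, then the traces differ at some $\bar b$ with $\|\bar b\|\le c(T+1)$.

Given $N$, find such an $N$-bad slice $s$ by exhaustive search, in polynomial time. Put $T_0=c(N+1)$ and $T_{i+1}=CT_i$, where $C$ is a sufficiently large constant that depends only on $\theta$ and the choices above. For each $\bar b$ with $\|\bar b\|\le T_{d+t+1}$, form the $(k,e)$-set
$$X_{\bar b}=\{\bar x:\ \theta(\bar x;\bar b)\iff\bar b\notin\mathrm{tr}(s)\}.$$
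There are polynomially many of these sets. We claim that they cover $\mathbb Z^k$.

Let $\bar x=\pi(\bar z)$. For some $i\le d+t$, none of the $d+t$ numbers $z_j$ and $|F_l(\bar z)|$ lies in $(T_i,T_{i+1}]$. Put
$$L'=\{l:|F_l(\bar z)|\le T_i\},\qquad J=\{j:z_j>T_{i+1}\}.$$
Let $s'$ be the slice through $\bar z$ with this $\pi$ and $L'$. Its vector $\bar w$ has norm at most $T_i$.

The set $J$ is free for $(\pi,L')$. Otherwise (B) would give some $l\notin L'$ with $|F_l(\bar z)|=O(T_i)$. For large $C$ this contradicts $|F_l(\bar z)|>T_{i+1}$. So $s'$ is $T_{i+1}$-wide, and hence wide.

Since $s$ is bad, the traces of $s$ and $s'$ differ. They differ at some $\bar b$ with $\|\bar b\|\le c(T_i+1)$. For large $C$ we have $\|\bar b\|\le T_{i+1}$, and
$$|g_l(\bar b)|\le T_{i+1}<|F_l(\bar z)|\qquad\text{for all }l\notin L'.$$
Applying (2) to $s'$ gives $\bar x\in X_{\bar b}$. This proves the claim.

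On the other hand, (A) gives at least $N/c_0$ points of $s$. By (2), each $X_{\bar b}$ contains the images of at most $t$ of them. So every subcover has at least $N/(c_0t)$ members.

Run the construction with $c_0tN$ in place of $N$, and discard redundant members one at a time. Since $k$ is fixed, each covering test takes polynomial time, by the enumeration in the proof of Proposition 2. At least $N$ members remain, and all of them have private points. □

**Proof of Theorem 8:** It is undecidable whether a two-counter machine halts when started with zero counters [20]. We use the prime encoding of configurations [6, 20]. Give the states distinct primes $p_q\ge5$. Encode state $q$ with counter values $a,b$ as $p_q2^a3^b$. Let the initial and halting states be $q_0\ne q_h$, and put $\mu=6\prod_qp_q$.

Define a partial function $F$ on the integers that are divisible by exactly one state prime $p_q$, with $q\ne q_h$. It performs the instruction of $q$:

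- It replaces one factor $p_q$ by the prime of the next state.
- It multiplies or divides by $2$ or $3$ as the instruction requires. Zero tests are tests of divisibility.

Thus $F(x)=\alpha x$ for a positive rational $\alpha$. Both $\alpha$ and membership in the domain of $F$ depend only on $x$ modulo $\mu$.

Let $H$ be the set of multiples of $p_{q_h}$. Let $I$ be the set of integers divisible by $p_{q_0}$ and by no other prime factor of $\mu$. The orbit of $p_{q_0}y\in I$ is $y$ times an initial part of the encoded run. So it can meet $H$ only if the machine halts.

The built-ins are equality and
$$\mathit{Step}(x,y):\ y=F(x),\qquad \mathit{Pos}(x):\ x\in I\wedge x>0,\qquad \mathit{Add}(x,y,z):\ x,y\in H\wedge x+y=z.$$
We show that covers are bounded iff the machine does not halt.

*Suppose that it halts* after $T$ steps, with final code $\gamma$. Then $F^T(p_{q_0}(1+\mu i))=\gamma(1+\mu i)$ for all $i\ge0$. Put $b=\gamma(2+\mu(N-1))$.

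Let $X$ be the set of pairs of $\mathit{Step}$-chains $x_0,\dots,x_T$ and $x'_0,\dots,x'_T$ that satisfy $\mathit{Pos}(x_0)$, $\mathit{Pos}(x'_0)$ and $\mathit{Add}(x_T,x'_T,b)$. On $X$ we have $0<x_T<b$, and $x_T$ takes at least $N$ values. The complement of $X$ and the sets $x_T=a$, for $0<a<b$, therefore form a cover with no subcover of fewer than $N$ members. The numbers of unknowns and atoms do not depend on $N$, so covers are unbounded.

*Suppose that it does not halt.* Divide $\mathbb Z^k$ into finitely many pieces $K$ by fixing the residues of all unknowns modulo $\mu$, and the signs of the unknowns that lie in $I$. On a piece, each atom either has a constant truth value or is equivalent to an equation of one of three kinds:

1. $x_i=a$, for a constant $a$;
2. $x_j=x_i$, or $x_j=\alpha x_i$ expressing $x_j=F(x_i)$;
3. an equation whose unknowns all lie in $H$.

Let $K'\ne\emptyset$ be obtained from $K$ by imposing such equations. Link two unknowns when an imposed equation of the second kind relates them.

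Since $F$ is undefined on $H$, the property of having an orbit that meets $H$ is preserved along links, in both directions. It holds on $H$ and fails on $I$. So no connected component contains both an unknown in $H$ and an unknown in $I$.

The components that contain an unknown in $H$ therefore carry no sign conditions. Together, they range over a coset of a subgroup.

Every other component is constrained independently of the rest, and its unknowns are fixed positive multiples of one of them. It ranges over a single point, or over an arithmetic progression that is infinite in one or both directions.

Thus $K'$ is an affine image of some $\mathbb N^a\times\mathbb Z^b$, and it is irreducible. Lemma 6, applied to each piece, shows that covers are bounded. □
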